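\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\range}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\calclayout

\title[Recovery of orthogonal tensors under locally correlated noise]{A short proof of recovery for orthogonal tensors under locally correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an $n\times n\times n$ tensor of rank $r$ with two orthogonal factors, when every element having two indices within distance $b$ of each other is corrupted. Mickelin and Karaman proved that a generic tensor of this kind can be recovered in polynomial time once $n$ and $r$ exceed affine functions of $b$. We give a short proof of their theorem, including its convergence and cost statements. It uses one identity between fibers and one coupled linear system, whose injectivity is read off from an example in which slices are repeated three times. The proof also lowers the sufficient conditions from $n\geq 32b+16$ and $r\geq 12b+6$ to $n\geq 30b+12$ and $r\geq 10b+4$.
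\end{abstract}

\maketitle

\section{Introduction}
This article concerns the completion of a tensor in $\mathbb{R}^{n\times n\times n}$ given by
\begin{equation}\label{eq:T}
T=\sum_{s=1}^r a_s\otimes b_s\otimes c_s,
\end{equation}
with orthonormal $a_s$ and orthonormal $b_s$, from the elements whose three indices are pairwise far apart. Orthogonal decompositions are used to estimate latent variable models from moments \cite{AGHKT}, and this sampling pattern is what remains of a third moment when the noise is correlated between nearby coordinates.

Guarantees for tensor completion usually require the rank to be small. This is so for random samples \cite{JO}, and also for symmetric tensors observed at distinct indices \cite{SW,GNY}, where Guo, Nie and Yang reach rank $n/2-1$. Mickelin and Karaman \cite{MK} used orthogonality to reach rank $n$, and theirs is the only proof of this result that we know. It passes through two coupled Sylvester-like systems. Each needs its own injectivity proof, and these rest on three auxiliary lemmas. Jennrich's algorithm and a convergence theorem for alternating minimization are also invoked.

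Our aim is to prove the same theorem with less work. We keep four ideas from \cite{MK}: the symmetry of products of slices, which also appears in the equations for orthogonally decomposable tensors \cite{BDHR,Koiran}; its linearization through disjoint supports; the verification of a generic rank on one example; and the computation of the $c_s$ slice by slice. There are two main changes. First, we select the linear equations so that a very simple example is available. As in \cite{MK}, it is built from slices with disjoint row supports, but here each slice has rank one and occurs three times. The repetition forces certain vectors in the kernel to coincide, and their supports then force them to vanish. Second, an explicit formula replaces the second coupled system. It completes one slice, which suffices to find the $a_s$ and $b_s$. No result of \cite{MK} is used in the proof.

Section~\ref{sec:notation} fixes notation and section~\ref{sec:statement} states the theorem. Section~\ref{sec:algorithm} gives the algorithm and proves the theorem, with the example in appendix~\ref{sec:appendix}.

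\section{Notation}\label{sec:notation}
We write $\range{p}{q}=\{p,\ldots,q\}$, and $\|\cdot\|$ for the Euclidean norm of the elements of a vector, matrix or tensor. The indicator vector of $G\subseteq\range1n$ is $\mathbf{1}_G\in\mathbb{R}^n$. The matrices $A,B,C\in\mathbb{R}^{n\times r}$ have columns $a_s,b_s,c_s$, respectively. The $k$th slice of $T$ is $T(:,:,k)$. Its $i$th row, viewed as a column vector, is the \emph{fiber}
\begin{equation}\label{eq:fiber}
f_{ik}:=T(i,:,k)=\sum_{s=1}^r a_s(i)c_s(k)\,b_s .
\end{equation}
For an integer bandwidth $b\geq0$, the \emph{window} of an index $i$ is
\begin{equation}
W_i:=\{p\in\range1n : |p-i|\leq b\}.
\end{equation}
Two indices $i,k$ are \emph{separated} if $|i-k|>2b$. Separated indices have disjoint windows.

Costs count operations on real numbers, and a singular value decomposition of an $n\times n$ matrix is charged the customary $O(n^3)$. If $b=0$, read $b$ as $1$ in the cost estimates.

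\section{Problem statement}\label{sec:statement}
\subsection{Motivation}
Add noise to the three vectors in each term of \eqref{eq:T}, with a joint distribution symmetric about the origin. The expected tensor differs from $T$ by products of a noise covariance matrix in two modes and a vector in the third. If the covariances have bandwidth $b$, the difference is supported in
\begin{equation}\label{eq:pattern}
\big\{(i,p,k)\in\range1n^3 : \min(|i-p|,|p-k|,|i-k|)\leq b\big\},
\end{equation}
however large the noise is. This is the model of \cite{MK}.

\subsection{Problem statement}
We are given $b$, $r$ and $S=T+E$, where $E$ is an arbitrary tensor supported in \eqref{eq:pattern}. The elements of $T$ outside \eqref{eq:pattern} are called \emph{observed}. The task is to find the others under the following condition.

\begin{assumption}\label{ass:ON}
The matrices $A$ and $B$ have orthonormal columns. In particular, $r\leq n$.
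\end{assumption}

The normalization is harmless, since lengths can be moved into $C$. A statement holds for \emph{generic} $A,B,C$ if, among the triples satisfying assumption~\ref{ass:ON}, it holds outside an algebraic subset of measure zero. We prove \cite[Theorem~3.1]{MK} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $A,B,C$ be generic matrices satisfying assumption~\ref{ass:ON}, and suppose that
\begin{equation}\label{eq:bounds}
n\geq 30b+12,\qquad r\geq 10b+4 .
\end{equation}
Then $T$ is the only tensor of the form \eqref{eq:T} that satisfies assumption~\ref{ass:ON} and has the observed elements, and it can be computed from $S$ in polynomial time.

Moreover, there is an iterative algorithm whose output converges linearly to $T$ and which, when run for $N$ iterations, has cost
\begin{equation}\label{eq:cost}
O(n^3+n^2r^2+nb^3N)\subseteq O\big(\max(n^3,n^2r^2,n^2b^2N)\big).
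\end{equation}
\end{theorem}

The proof in \cite{MK} needs $n\geq32b+16$ and $r\geq12b+6$, so \eqref{eq:bounds} covers its whole range. That article also reports numerical recovery at smaller sizes, and gives necessary conditions for the injectivity of its own linear system. These are not part of the theorem and we do not revisit them.

\section{Algorithm}\label{sec:algorithm}
\subsection{Overview}\label{sec:overview}
The algorithm has four steps.
\begin{enumerate}
\item Solve a sparse linear system for the fibers $f_{ik}$ with $i,k$ separated and $k\leq 30b+12$.
\item Obtain the rest of the first slice from a formula.
\item Find the $a_s$ and $b_s$ as the singular vectors of this slice.
\item Find the $c_s$ from $r$ observed elements of each slice.
\end{enumerate}
The first two steps use the same identity. By \eqref{eq:fiber} and the orthonormality of the $b_s$,
\begin{equation}\label{eq:swap}
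\ip{f_{ik}}{f_{j\ell}}=\sum_{s=1}^r a_s(i)a_s(j)c_s(k)c_s(\ell)=\ip{f_{i\ell}}{f_{jk}} .
\end{equation}

We will need certain matrices, with entries polynomial in $A,B,C$, to have full column rank generically. For each of them one example is enough. Indeed, for $r<n$ the triples satisfying assumption~\ref{ass:ON} form a connected real-analytic manifold, so a minor that is non-zero at one point vanishes only on a set of measure zero. For $r=n$ there are four components. One passes between them by negating $a_1$ or $b_1$ together with $c_1$, which changes neither $T$ nor any of the ranks considered, so the same conclusion holds.

For instance, any given minor of $A$ or $B$ is non-zero when the columns are suitable standard basis vectors. Hence, generically,
\begin{equation}\label{eq:minors}
\text{all square submatrices of $A$ and of $B$ are invertible.}
\end{equation}
Steps 2 and 4 use the next lemma. It is a variant, for orthonormal factors, of the fact that Khatri--Rao products generically have full rank \cite{JSB}.

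\begin{lemma}\label{lemma:products}
For generic $A,B,C$ and any $r$ distinct pairs $(j_1,\ell_1),\ldots,(j_r,\ell_r)$ in $\range1n^2$, the $r\times r$ matrices $[a_s(j_t)b_s(\ell_t)]_{t,s}$ and $[a_s(j_t)c_s(\ell_t)]_{t,s}$ are invertible.
\end{lemma}
\begin{proof}
There are finitely many choices of pairs, so we may fix one. Partition $\range1r$ into the non-empty sets $G_\ell=\{t:\ell_t=\ell\}$. The vectors $\mathbf{1}_{G_\ell}/\sqrt{|G_\ell|}$ are orthonormal, so some orthogonal $n\times n$ matrix has them in the corresponding rows $\ell$. Let $B=C$ consist of its first $r$ columns, and take $A$ as in \eqref{eq:minors}. Both matrices in the lemma are then block diagonal with respect to the partition. The $j_t$ with $t\in G_\ell$ are distinct, so each block is, up to row order, a non-zero multiple of a square submatrix of $A$, and is invertible.
\end{proof}

\subsection{Details of algorithm}
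From now on we assume \eqref{eq:bounds} and put $m=10b+4$, so that $r\geq m$ and $n\geq3m$.

\subsubsection{Step 1: recover separated fibers of the first $3m$ slices}
Let $\mathcal{P}$ be the set of separated pairs $(i,k)$ in $\range1n\times\range1{3m}$. For such a pair, $f_{ik}$ is observed outside $W_i\cup W_k$. Write
\begin{equation}
f_{ik}=g_{ik}+x_{ik},
\end{equation}
where the known vector $g_{ik}$ vanishes on $W_i\cup W_k$ and the unknown $x_{ik}$ is supported there.

Partition $\range1{3m}$ into the \emph{triples}
\begin{equation}
\Delta_s:=\{s,\,s+m,\,s+2m\},\qquad s\in\range1m .
\end{equation}
Call $(i,k;j,\ell)$ \emph{admissible} if the four indices are pairwise separated, $k\leq3m$, and $j,\ell$ lie in a common triple. The pairs $(i,k),(j,\ell),(i,\ell),(j,k)$ then belong to $\mathcal{P}$. The four windows are disjoint, so $\ip{x_{ik}}{x_{j\ell}}=\ip{x_{i\ell}}{x_{jk}}=0$, and \eqref{eq:swap} becomes the linear equation
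\begin{equation}\label{eq:linear}
\ip{x_{ik}}{g_{j\ell}}+\ip{g_{ik}}{x_{j\ell}}-\ip{x_{i\ell}}{g_{jk}}-\ip{g_{i\ell}}{x_{jk}}
=\ip{g_{i\ell}}{g_{jk}}-\ip{g_{ik}}{g_{j\ell}} .
\end{equation}
Collect these equations, for all admissible quadruples, into a system $Mx=y$. Here $x$ lists the $x_{ik}(p)$ with $(i,k)\in\mathcal{P}$ and $p\in W_i\cup W_k$. Both $M$ and $y$ depend only on observed elements.

\begin{lemma}\label{lemma:injective}
For generic $A,B,C$, the matrix $M$ has full column rank.
\end{lemma}

The lemma is proved in appendix~\ref{sec:appendix}. It shows that Gaussian elimination finds $x$ in polynomial time. Alternatively, we can use Landweber's iteration \cite{Landweber},
\begin{equation}\label{eq:iteration}
x^{(0)}=0,\qquad x^{(t+1)}=x^{(t)}+\|M\|^{-2}M^T\big(y-Mx^{(t)}\big).
\end{equation}
Each iteration multiplies the error by the symmetric matrix $I-\|M\|^{-2}M^TM$. Its eigenvalues lie in $[0,\rho]$, where $\rho=1-\sigma_{\min}(M)^2/\|M\|^2<1$, so
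\begin{equation}\label{eq:rate}
\|x^{(N)}-x\|\leq\rho^N\|x\| .
\end{equation}
The matrix $M$ has at most $n\cdot3m\cdot6m=O(nb^2)$ rows, each with $O(b)$ non-zero entries. Forming $M$ and $y$ therefore costs $O(n^2b^2)$, and an iteration costs $O(nb^3)$.

\subsubsection{Step 2: complete the first slice}
The only fibers still missing from the first slice are the $f_{i1}$ with $i\leq2b+1$. Choose $r$ distinct pairs
\begin{equation}
(j_t,\ell_t)\in\range{6b+4}{n}\times\{4b+2,\,4b+3\},
\end{equation}
which is possible because $2(n-6b-3)\geq n\geq r$. For $i\leq 2b+1$, the pairs $(j_t,\ell_t)$, $(i,\ell_t)$ and $(j_t,1)$ lie in $\mathcal{P}$, so their fibers are known.

Let $F\in\mathbb{R}^{n\times r}$ have columns $f_{j_t\ell_t}$. By \eqref{eq:fiber} and lemma~\ref{lemma:products}, $F$ is $B$ times an invertible matrix. It thus has rank $r$, and its range contains $f_{i1}$. The identity \eqref{eq:swap} expresses $F^Tf_{i1}$ through known fibers, which gives
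\begin{equation}\label{eq:formula}
f_{i1}=F(F^TF)^{-1}\big[\ip{f_{i\ell_t}}{f_{j_t1}}\big]_{t=1}^r .
\end{equation}
Since $b\leq r$, this step costs $O(nr^2)$.

\subsubsection{Step 3: recover the $a_s$ and $b_s$}
We now know the matrix
\begin{equation}
T(:,:,1)=\sum_{s=1}^r c_s(1)\,a_sb_s^T .
\end{equation}
By assumption~\ref{ass:ON}, this is a singular value decomposition, up to signs and order. Generically the numbers $|c_s(1)|$ are non-zero and distinct. The $r$ leading pairs of singular vectors are then the pairs $(a_s,b_s)$, up to signs and order, and are found at cost $O(n^3)$. We relabel the terms and absorb the signs into the $c_s$, which affects neither $T$ nor the conclusion of lemma~\ref{lemma:products}.

\subsubsection{Step 4: recover the $c_s$}
The $k$th slice has at least $(n-2b-1)(n-4b-2)\geq n\geq r$ observed positions. Any $r$ of them, say $(i_t,p_t)$, give a square system
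\begin{equation}\label{eq:last}
\sum_{s=1}^r a_s(i_t)b_s(p_t)\,c_s(k)=S(i_t,p_t,k),\qquad t\in\range1r ,
\end{equation}
which determines $c_1(k),\ldots,c_r(k)$ by lemma~\ref{lemma:products}. Solving it for every $k$ costs $O(nr^3)$. Finally, we evaluate \eqref{eq:T} at the $O(n^2b)$ positions in \eqref{eq:pattern}, at cost $O(n^2br)$.

\subsection{Proof of theorem~\ref{thm:main}}
With Gaussian elimination in step 1, the four steps compute $T$ in polynomial time.

For uniqueness, let $T'$ be any tensor of the form \eqref{eq:T}, generic or not, that satisfies assumption~\ref{ass:ON} and has the same observed elements. It yields the same system $Mx=y$, and hence has the same fibers indexed by $\mathcal{P}$. All its fibers lie in an $r$-dimensional space, which must be the range of $F$. So \eqref{eq:formula} applies to $T'$, and its first slice is that of $T$. By step 3 its first two factors are those of $T$, up to signs and order, and \eqref{eq:last} gives $T'=T$.

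The iterative algorithm applies steps 2--4 with $x^{(N)}$ in place of $x$. Adding the costs above and using $b\leq r\leq n$ gives \eqref{eq:cost}. Besides sums and products, these steps only invert matrices that are invertible at $x$, and take singular vectors whose singular values are simple and non-zero at $x$. The output does not depend on the signs of those vectors. It is therefore a smooth function of the input near $x$, with value $T$ at $x$. By \eqref{eq:rate}, there is a constant $\kappa$ such that, for all large $N$, the output $T^{(N)}$ is defined and satisfies $\|T^{(N)}-T\|\leq\kappa\rho^N$. \qed

\begin{remark}\label{remark:low}
Although the theorem does not ask for it, unique recovery in polynomial time also holds for $1\leq r<m$ and $n\geq 30b+12$. Only step 1 has to change, and a standard low-rank completion formula replaces it (compare \cite{GNY}). Fix $(i,k)\in\mathcal{P}$ and $p\in W_i\cup W_k$. Let $Z$ consist of the first or the last $6b+4$ indices, chosen so that $p$ has distance more than $b$ from $Z$. Let $F$ consist of $r$ distinct fibers $f_{j\ell}$, with $\ell$ among the first two and $j$ among the last $5b+2$ elements of $Z$. Since $j-\ell>b$, the rows of $F$ at distance more than $b$ from $Z$ are observed. At least $n-(7b+4)-(4b+2)\geq r$ of them lie outside $W_i\cup W_k$; let $R$ be a set of $r$ such rows. Then $F(R,:)$ is invertible by \eqref{eq:minors} and lemma~\ref{lemma:products}, and every completion of rank at most $r$ satisfies $f_{ik}(p)=F(p,:)F(R,:)^{-1}f_{ik}(R)$.
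\end{remark}

\section{Conclusion}
The recovery theorem of Mickelin and Karaman follows from the identity \eqref{eq:swap} and two rank computations, each carried out on one explicit example. By remark~\ref{remark:low}, recovery itself needs no lower bound on the rank. Two questions remain. Like \cite{MK}, we give no a priori bound on the convergence rate, and it would be useful to have one for random factors. It would also be of interest to prove recovery near $n\approx13b$, where it is observed numerically in \cite{MK}.

\appendix
\section{Proof of lemma~\ref{lemma:injective}}\label{sec:appendix}
By section~\ref{sec:overview}, one example suffices. For $s\leq m$, put $a_s=\mathbf{1}_{\Delta_s}/\sqrt3$ and $c_s=\sqrt3\,\mathbf{1}_{\Delta_s}$. Extend the $a_s$ to $r$ orthonormal vectors, put $c_s=0$ for $s>m$, and take $B$ as in \eqref{eq:minors}. The fibers of this tensor are
\begin{equation}\label{eq:example}
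f_{ik}=\begin{cases} b_s, & \text{if } i,k\in\Delta_s,\\ 0, & \text{if $i,k$ lie in no common triple.}\end{cases}
\end{equation}
The choice of $B$ has the following consequence.
\begin{itemize}
\item[$(*)$] A vector with at most $q$ non-zero entries that is orthogonal to $q$ of the $b_s$ is zero.
\end{itemize}

Let $z$ be in the kernel of $M$, viewed as a family of vectors $z_{ik}$ supported in $W_i\cup W_k$. By the disjointness of the windows, the homogeneous form of \eqref{eq:linear} is unchanged if each $g$ is replaced by the corresponding $f$. Thus, for admissible $(i,k;j,\ell)$,
\begin{equation}
\ip{z_{ik}}{f_{j\ell}}+\ip{f_{ik}}{z_{j\ell}}=\ip{z_{i\ell}}{f_{jk}}+\ip{f_{i\ell}}{z_{jk}} .
\end{equation}
If $j,\ell\in\Delta_s$ and $i,k\notin\Delta_s$, then $f_{j\ell}=b_s$ and $f_{jk}=f_{i\ell}=0$ by \eqref{eq:example}, and this reduces to
\begin{equation}\label{eq:key}
\ip{z_{ik}}{b_s}=-\ip{f_{ik}}{z_{j\ell}} .
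\end{equation}

Fix $(i,k)\in\mathcal{P}$. We show that $z_{ik}=0$. Let $\Sigma$ be the set of $s\in\range1m$ congruent modulo $m$ to none of $i-2b,\ldots,i+2b$. Then $|\Sigma|=m-(4b+1)=6b+3$. For $s\in\Sigma$, every element of $\Delta_s$ is separated from every index congruent to $i$.

\medskip
\textbf{Case 1:} $i$ and $k$ lie in no common triple. At least $6b+2$ values $s\in\Sigma$ have $k\notin\Delta_s$. For each of them, the elements of $\Delta_s$ are more than $4b$ apart, so two of these elements, $j$ and $\ell$, are separated from $k$. Since $f_{ik}=0$, equation \eqref{eq:key} gives $\ip{z_{ik}}{b_s}=0$. But $z_{ik}$ has at most $4b+2$ non-zero entries, so it is zero by $(*)$.

\medskip
\textbf{Case 2:} $i$ and $k$ lie in a triple $\Delta_t=\{i,k,h\}$. For each $s\in\Sigma$, fix distinct $j,\ell\in\Delta_s$. Applying \eqref{eq:key} to the three pairs $(i,k)$, $(k,h)$ and $(h,i)$ gives
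\begin{equation}
\ip{z_{ik}}{b_s}=\ip{z_{kh}}{b_s}=\ip{z_{hi}}{b_s}=-\ip{b_t}{z_{j\ell}} .
\end{equation}
The differences of $z_{ik},z_{kh},z_{hi}$ are therefore orthogonal to $6b+3$ of the $b_s$. They are supported in $W_i\cup W_k\cup W_h$, which has at most $6b+3$ elements, so $(*)$ gives $z_{ik}=z_{kh}=z_{hi}$. This common vector is supported in
\begin{equation}
(W_i\cup W_k)\cap(W_k\cup W_h)\cap(W_h\cup W_i),
\end{equation}
which is empty because the three windows are disjoint. Hence $z_{ik}=0$ in both cases, and $M$ has trivial kernel. \qed

\end{document}
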